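# The Worst-Case Guesswork of Maximum-Likelihood Decoding: Every Binary Linear Code in Time $1.25^{n+o(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case cost of exact maximum-likelihood (ML) decoding of binary linear codes over memoryless channels. For length $n$ and dimension $k$, the classical trellis bound is $2^{\min(k,n-k)}$, which reaches $2^{n/2}$. We give a deterministic decoder that finds an ML codeword for every code and every vector of real log-likelihood ratios (LLRs) with $1.25^{n+o(n)}=O(2^{0.322n})$ operations and comparable memory. We then give randomized decoders that need only polynomial memory. Up to polynomial factors, they take time $1.25^n$ for hard decisions and $(4/3)^n$ for integer LLRs. With exponential memory, randomized hard-decision decoding reaches the exponent $0.3015$, and randomized decoding of integer LLRs is exponentially faster than the trellis bound at every fixed rate in $(0,1)$. In contrast, ordered statistics decoding with a reliability-based guessing order can need $2^{0.38n}$ guesses, even when a genie stops it at the ML codeword.

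## I. Introduction

Low-latency communication relies on short codes, and the best known short codes often lack a dedicated decoder. This has renewed interest in generic decoders, which accept any linear code. Their benchmark is maximum-likelihood (ML) decoding.

Ordered statistics decoding (OSD) [2] is a leading generic decoder. It selects the $k$ most reliable independent positions, guesses a test error pattern (TEP) on them, and re-encodes. Yue, She, Vucetic and Li [1] studied its *achievable guesswork complexity*, which is the number of TEPs processed until the correct codeword appears. They bounded and approximated the moments of this number on the Gaussian channel.

That analysis averages over the noise, and it assumes a genie that recognizes the correct codeword. An exact ML decoder has no genie and must handle every received word. This problem is NP-hard [3]. The standard general guarantee is still the trellis bound $2^{\min(k,n-k)}$ from the 1970s [4], [5], which recent work improves by a polynomial factor [6]. This paper therefore asks: *how many guesses suffice to find an ML codeword, for every code and every received word, without a genie?*

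### Main Contributions

*1) Exact ML decoding in time $1.25^{n+o(n)}$:* We give a deterministic soft-decision ML decoder for all binary linear codes that uses
$$
1.25^{\,n}\cdot 2^{O(n^{2/3}\log n)}
$$
operations and at most as much memory (Theorem 2). It guesses the two halves of the ML error pattern separately, by re-encoding in a supercode, and then matches their syndromes. To our knowledge, the best explicit exponent previously available for this problem was $1/2$. Ours is $\log_2 1.25<0.322$.

*2) Exact ML decoding with polynomial memory:* We replace the most reliable basis of OSD by a random basis that is built adaptively. For hard decisions, $O^*(1.25^n)$ such bases suffice (Theorem 3). For integer log-likelihood ratios (LLRs), $O^*((4/3)^n)$ suffice, and $O^*(2^{0.378n})$ suffice at rate $1/2$ (Theorem 4).

*3) Further reductions of the exponent:* Combining the two methods gives a randomized hard-decision decoder with time and memory $O^*(2^{0.3015n})$ (Corollary 1). For integer LLRs and every fixed rate $R\in(0,1)$, we also obtain a randomized decoder whose exponent is strictly below $\min(R,1-R)$ (Corollary 2).

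*4) A separation from genie-aided OSD:* For some codes of rate $1/2$, every OSD whose TEP order depends only on the code and the reliabilities needs $2^{0.38n}$ TEPs in the worst case, even with a genie (Theorem 6). At that rate, the decoders of Theorems 2 and 4 have exponentially smaller worst-case cost.

Section II formulates the problem and reviews earlier work. Section III proves the main bound, and Section IV treats polynomial memory. Section V gives the further reductions and the comparison with OSD. Section VI discusses consequences and limitations, and Section VII concludes.

*Notation:* A binary vector $z$ is identified with its support, so $|z|$ is its Hamming weight and $z\subseteq S$ means that it vanishes outside $S$. The binary entropy function is $h$. An operation is a bit operation, a memory access, or an addition or comparison of two reals. The notation $O^*$ hides factors polynomial in $n$ and, for integer LLRs, in their bit length. A *randomized decoder* always stops within the stated time. On every input, it returns an ML codeword with probability at least $1-2^{-n}$ over its own coin tosses.

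## II. Previous Works

Let $\mathcal C(n,k)$ be a binary linear code with rate $R=k/n$, redundancy $r=n-k$, and parity-check matrix $H\in\mathbb F_2^{r\times n}$. Given LLRs $\ell\in\mathbb R^n$, an ML codeword is a maximizer of
$$
F(c)=\sum_{i=1}^n \ell_i(-1)^{c_i},\qquad c\in\mathcal C. \tag{1}
$$
Let $y$ be the hard decision, let $s=Hy$, and put $w(z)=\sum_{i\in z}|\ell_i|$. Since $F(y+z)=\sum_i|\ell_i|-2w(z)$, an equivalent problem is
$$
\text{minimize } w(z)\quad\text{subject to } Hz=s. \tag{2}
$$
We call a minimizer an *ML pattern*, and "lighter" always refers to $w$. Hard-decision decoding is the case $\ell\in\{\pm1\}^n$.

*1) Exact decoding:* Every linear code has a trellis with at most $2^{\min(k,r)}$ states per level [4], [5]. Ly, Schleppy and Soljanin [6] save a factor $n$ over exhaustive search. Larger savings are known for structured instances, such as those of small rank-width [7]. Error-building decoding [8] assembles optimal patterns from smaller optimal patterns, a principle that we also use.

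For hard decisions, cutting the message in two gives a closest-pair problem. The algorithm of Alman and Williams [9] then yields time $2^{(1-\epsilon)k}$ at fixed rate, for an unspecified $\epsilon>0$ that depends on the rate. Under the strong exponential time hypothesis, no single $\epsilon$ works for all codes [10].

*2) Near-ML decoding and random codes:* Smaller exponents are known when the decoder may fail on some inputs. Dumer's sort-and-match algorithm [11] approaches the ML error probability with complexity about $2^{r/2}$, and matching also accelerates OSD [12]. For random codes and hard decisions, Prange's information set decoding [13] has exponent $0.121$. This was lowered using supercodes [14] and representations [15], [16]. These results do not solve (2) on every instance.

*3) The representation technique:* Howgrave-Graham and Joux [17] write a solution as a sum of two halves in many ways, and impose a constraint that leaves about one of these ways. May, Meurer and Thomae [15] applied the idea to random codes. Mucha, Nederlof, Pawlewicz and Węgrzycki [18] obtained a worst-case version for Equal-Subset-Sum, using the fact that a minimal solution has distinct partial sums. See [19] for a recent worst-case result on Subset Sum. Section III follows this approach. Its additional ingredient is a way to list the halves, for an arbitrary code, at essentially the cost of the list size.

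*4) Contraction:* Random contraction is Karger's method for minimum cuts [20]. Crowston et al. [21] bound the optimum of a weighted linear system by repeatedly satisfying one equation and merging parallel equations. Section IV randomizes that procedure and bounds the probability that it reaches the exact optimum.

## III. A New Upper Bound on the Complexity of ML Decoding

We use the elementary bounds
$$
\binom nu4^{-u}\le\Big(1+\frac14\Big)^n,\qquad \binom j{\lceil j/2\rceil}\ge\frac{2^j}{j+1}. \tag{3}
$$
We also use that a uniformly random square binary matrix is invertible with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$.

### A. Splitting the ML Pattern

Fix an ML pattern $e$ with as few ones as possible, and let $t=|e|$. The case $s=0$ is trivial, so assume $t\ge1$.

**Lemma 1.** *The columns of $H$ indexed by $e$ are linearly independent. Hence $t\le r$, and the $2^t$ patterns $z\subseteq e$ have distinct syndromes.*

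*Proof.* Otherwise there is a nonzero codeword $c\subseteq e$. The pattern $e+c$ then has syndrome $s$, is no heavier than $e$, and has fewer ones. ∎

Thus $e$ splits into two parts in $2^t$ ways, and the syndromes of the first parts fill a $t$-dimensional space. We can therefore impose $t$ generic linear constraints on that syndrome and keep one split. The constraints are given by a matrix $A\in\mathbb F_2^{j\times r}$, where $j$ is a guess for $t$. The matrix $AH$ defines a supercode of $\mathcal C$.

**Algorithm 1 (Split decoding).** The inputs are $A\in\mathbb F_2^{j\times r}$, $a\in\mathbb F_2^j$, and a family $\mathcal S$ of sets of positions.

1. For each $S\in\mathcal S$, use Gaussian elimination to append to a list $\mathcal L_1$ all $z\subseteq S$ with $AHz=a$. Likewise, append to a list $\mathcal L_2$ all $z\subseteq S$ with $AHz=a+As$.
2. Sort each list by the full syndrome $Hz$, and keep one lightest entry per syndrome.
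3. Among the pairs $(z_1,z_2)\in\mathcal L_1\times\mathcal L_2$ with $Hz_1+Hz_2=s$, return the lightest sum $z_1+z_2$. If there is no such pair, return nothing.

Let $\Lambda$ be the number of entries produced in Step 1, counted with multiplicity. After Step 2, each entry has at most one partner. The algorithm therefore uses $O^*(|\mathcal S|+\Lambda)$ operations.

**Lemma 2.** *(i) Suppose that $e$ is the disjoint union of $e_1$ and $e_2$, that $AHe_1=a$, and that each of $e_1,e_2$ lies in a member of $\mathcal S$. Then Algorithm 1 returns an ML pattern.*

*(ii) For fixed $A$ and $\mathcal S$ and uniformly random $a$,*
$$
\mathbb E[\Lambda]=2\sum_{S\in\mathcal S}2^{|S|-j}. \tag{4}
$$

*Proof.* (i) Since $AHe_2=a+As$, Step 1 puts $e_1$ in $\mathcal L_1$ and $e_2$ in $\mathcal L_2$. For $i=1,2$, Step 2 retains some $z_i$ with $Hz_i=He_i$ and $w(z_i)\le w(e_i)$. These two entries match, and
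$$
w(z_1+z_2)\le w(z_1)+w(z_2)\le w(e_1)+w(e_2)=w(e).
$$
Every sum considered in Step 3 has syndrome $s$, so the output is an ML pattern.

(ii) Each of the $2^{|S|}$ patterns inside $S$ enters each list with probability $2^{-j}$. ∎

Identity (4) holds whatever the rank of $AH$ on $S$. This is why no assumption on the code is needed.

### B. A Randomized Decoder

**Theorem 1 (Split bound).** *For each $1\le j\le r$, there is a randomized procedure with*
$$
O^*\!\left(\binom n{\lceil j/2\rceil}2^{-j}\right) \tag{5}
$$
*operations that returns either nothing or a solution of $Hz=s$. If $j=t$, it returns an ML pattern with probability at least $1-2^{-n}$. Consequently, every binary linear code has a randomized ML decoder for real LLRs with $O^*(1.25^n)$ operations.*

*Proof.* Put $u=\lceil j/2\rceil$ and $N=\big\lceil 2\binom nu/\binom ju\big\rceil$. One trial draws $A$, $a$, and $N$ sets of size $j$, all uniformly and independently. It runs Algorithm 1 and aborts if $\Lambda$ exceeds $32(j+1)N$. By (3), its cost is bounded by (5).

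Let $j=t$, and let $H_e$ consist of the columns of $H$ indexed by $e$. We check the hypotheses of Lemma 2(i) in turn.

- By Lemma 1, $AH_e$ is a uniformly random $t\times t$ matrix. It is invertible with probability greater than $1/4$.
- Given such an $A$, exactly one $e_1\subseteq e$ satisfies $AHe_1=a$, and it is uniformly distributed. By (3), $|e_1|=u$ with probability at least $1/(t+1)$. In that case $e_2=e+e_1$ has at most $u$ ones.
- A pattern with at most $u$ ones lies in a random $t$-set with probability at least $\binom tu/\binom nu$. Hence both $e_1$ and $e_2$ are covered with probability at least $1-2\exp(-2)>1/2$.

The hypotheses thus hold with probability at least $1/(8(t+1))$. By (4), $\mathbb E[\Lambda]=2N$, so Markov's inequality bounds the probability of aborting by $1/(16(t+1))$. A trial therefore succeeds with probability at least $1/(16(t+1))$. The procedure makes $16(j+1)n$ trials and keeps the lightest output.

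The decoder runs this procedure for every $j$. Since $2^{-j}\le2\cdot4^{-u}$, (3) shows that (5) is $O^*(1.25^n)$. ∎

### C. A Deterministic Decoder

We now remove the three random choices. Put $b=\lceil n^{1/3}\rceil$, and let $\Gamma$ stand for any factor $2^{O(n^{2/3}\log n)}$. The first lemma replaces the random matrix.

**Lemma 3.** *In time $\Gamma$ one can construct a family $\mathcal A$ of binary matrices with the following property. For every subspace $V\subseteq\mathbb F_2^r$, some $A\in\mathcal A$ has $\dim V$ rows and is injective on $V$.*

*Proof.* Fix $0\le j\le b'\le b$. A random $j\times b'$ matrix is injective on a given $j$-dimensional subspace of $\mathbb F_2^{b'}$ with probability greater than $1/4$. By exhaustive search, repeatedly choose a matrix that serves at least a quarter of the subspaces not yet served. There are at most $2^{b^2}$ subspaces and $(3/4)^3<1/2$, so $3b^2$ matrices suffice. This takes time $2^{O(b^2)}$.

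Divide the $r$ coordinates into $\lceil r/b\rceil$ groups of size at most $b$. Let $\mathcal A$ contain every block-diagonal matrix with one of the chosen matrices for each group. Then $|\mathcal A|\le(3b^2(b+1))^{\lceil r/b\rceil}=\Gamma$.

Given $V$, let $V_i$ consist of its vectors that vanish on the first $i-1$ groups. Let $U_i$ be the projection of $V_i$ onto group $i$. Since $\dim U_i=\dim V_i-\dim V_{i+1}$, these dimensions sum to $\dim V$. Choose the $i$-th block to have $\dim U_i$ rows and to be injective on $U_i$. If the first nonzero group of a vector $v\in V$ is group $i$, then that part of $v$ lies in $U_i\setminus\{0\}$. Hence $Av\ne0$. ∎

The next lemma replaces the random sets. It is a variant of the set-inclusion families of [22].

**Lemma 4.** *In time $1.25^n\Gamma$ one can construct a family $\mathcal S$ such that every pattern $z$ lies in some $S\in\mathcal S$ with $|S|\le2|z|$.*

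*Proof.* Consider a block of $b'\le b$ positions, and let $j\le b'/2$. By (3), a given $j$-subset of the block lies in a fraction
$$
\binom{2j}{j}\Big/\binom{b'}{j}\ge\frac{1.25^{-b'}}{b+1}
$$
of its $2j$-subsets. Greedy selection therefore covers all $j$-subsets with at most $\lceil b(b+1)1.25^{b'}\rceil$ sets of size $2j$, in time $2^{O(b)}$. Take these sets for all $j$, and add the whole block to serve $j>b'/2$. This gives the required property within one block, using $O(b^3)1.25^{b'}$ sets.

Divide the $n$ positions into $\lceil n/b\rceil$ such blocks. Let $\mathcal S$ contain all unions of one set from each block. The size bounds add across blocks, and $|\mathcal S|\le1.25^n\Gamma$. ∎

To replace $a$, we use the small-bias sets of Naor and Naor [23]. In time polynomial in $j$, one can construct a multiset $\mathcal B_j\subseteq\mathbb F_2^j$ such that
$$
\big|\mathbb E_{\beta\in\mathcal B_j}(-1)^{v\cdot\beta}\big|\le 1/j\qquad\text{for all }v\ne0. \tag{6}
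$$

**Theorem 2 (Deterministic ML decoding).** *There is a deterministic algorithm that, given any binary linear code of length $n$ and any real LLRs, returns an ML codeword with $1.25^n\cdot2^{O(n^{2/3}\log n)}$ operations.*

*Proof.* Construct $\mathcal A$ and $\mathcal S$ by Lemmas 3 and 4. Process each $A\in\mathcal A$ with $j\ge1$ rows as follows.

Let $\mathcal S_j$ contain the members of $\mathcal S$ of size at most $j+\sqrt{2j}$. Write $\Lambda(a)$ for the number of entries that Algorithm 1 produces on input $(A,a,\mathcal S_j)$. By (4), the inequality
$$
\sum_{\beta\in\mathcal B_j}\Lambda(a_0+\beta)\le 2\,|\mathcal B_j|\,|\mathcal S|\,2^{\sqrt{2j}} \tag{7}
$$
holds on average over $a_0\in\mathbb F_2^j$.

We find an $a_0$ satisfying (7) by fixing its bits one at a time, never increasing the conditional expectation of the left side. Once $i$ bits are fixed, the expected contribution of a pair $(\beta,S)$ to either list is $2^{i-j}$ times the number of $z\subseteq S$ that satisfy the first $i$ equations. Gaussian elimination computes this number, so $a_0$ is found in time $O^*(|\mathcal S|)$.

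Run Algorithm 1 on $(A,a_0+\beta,\mathcal S_j)$ for all $\beta\in\mathcal B_j$. At the end, return the lightest pattern found over all $A$. By (7), the total cost is $1.25^n\Gamma$.

It remains to prove correctness. By Lemmas 1 and 3, some $A\in\mathcal A$ has $t$ rows and makes $M=AH_e$ invertible. For each $\beta\in\mathcal B_t$, the vector $x=M^{-1}(a_0+\beta)$ describes a pattern $e_1\subseteq e$ with $AHe_1=a_0+\beta$. Put $e_2=e+e_1$ and
$$
D=|e_2|-|e_1|=\sum_{i=1}^t(-1)^{x_i}.
$$
For $i\ne i'$, the sum $x_i+x_{i'}$ is a nonconstant affine function of $\beta$. Thus (6) gives
$$
\mathbb E_\beta[D^2]\le t+t(t-1)/t<2t.
$$
For some $\beta$, both $2|e_1|$ and $2|e_2|$ are therefore at most $t+\sqrt{2t}$. By Lemma 4, each of $e_1,e_2$ lies in a member of $\mathcal S_t$, and Lemma 2(i) applies. ∎

## IV. ML Decoding with Polynomial Memory

The decoders in this section resemble order-0 OSD. Each trial builds one basis and produces one codeword. The basis is chosen at random, one element at a time, and the reliabilities are updated after every choice.

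### A. Contraction

A trial maintains an affine subspace $\mathcal V\subseteq\mathcal C$, initially $\mathcal C$ itself. On $\mathcal V$, it writes (1) as
$$
F=F_0+\sum_{j=1}^m v_j\chi_j. \tag{8}
$$
Here $v_j>0$, and each $\chi_j$ is $-1$ raised to a nonconstant affine function on $\mathcal V$. Hence $F_0$ is the mean of $F$ on $\mathcal V$. Two terms are *parallel* if $\chi_i=\pm\chi_j$, and *opposite* if $\chi_i=-\chi_j$.

To *contract* term $j$ is to replace $\mathcal V$ by $\{c\in\mathcal V:\chi_j(c)=1\}$. This is one pivot of Gaussian elimination. The terms that become constant are exactly term $j$ and those parallel to it, and they are absorbed into $F_0$. When no terms remain, $F$ is constant on $\mathcal V$, and the trial outputs any point of $\mathcal V$.

### B. Hard Decisions

Delete any coordinate on which all codewords vanish, since it does not affect the decision. Then (8) starts with $n$ terms, all with $v_j=1$. Equal terms are kept as separate copies.

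**Algorithm 2 (Hard-decision contraction).** While terms remain, delete a pair of opposite terms if there is one. Otherwise, contract a uniformly random term.

**Theorem 3.** *Suppose that no coordinate of $\mathcal C$ is identically zero, and that $y$ is at Hamming distance $t$ from $\mathcal C$. Then Algorithm 2 outputs a nearest codeword with probability at least*
$$
\binom{2t}{t}\Big/\binom nt\;\ge\;\frac{4^t}{(n+1)\binom nt}\;\ge\;\frac{1.25^{-n}}{n+1}. \tag{9}
$$
*Hence every binary linear code has a randomized hard-decision ML decoder with time $O^*(1.25^n)$ and polynomial memory.*

*Proof.* Fix a nearest codeword $c^*$. Consider a state with $c^*\in\mathcal V$ and with $m$ terms, of which $u$ equal $-1$ at $c^*$. Since $F(c^*)\ge F_0$, we have $m\ge2u$. We show by induction on $m$ that $c^*$ stays in $\mathcal V$ until the end with probability at least
$$
P(m,u)=\binom{2u}{u}\Big/\binom mu .
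$$
This is clear for $m=0$.

Deleting an opposite pair changes $(m,u)$ to $(m-2,u-1)$. We have
$$
\frac{P(m-2,u-1)}{P(m,u)}=\frac{m(m-1)}{2(2u-1)(m-u)}\ge1,
$$
because the numerator exceeds the denominator by $(m-2u)^2+(m-2u)\ge0$.

Suppose instead that no opposite pair exists. With probability $(m-u)/m$, the chosen term equals $+1$ at $c^*$. Only copies of that term become constant. Thus $u$ is unchanged, and the new number $m'$ of terms satisfies $2u\le m'\le m-1$. The survival probability is at least
$$
\frac{m-u}{m}P(m',u)\ge\frac{m-u}{m}P(m-1,u)=P(m,u).
$$

This completes the induction. If $c^*$ survives, the output has the same value of $F$ as $c^*$. The inequalities in (9) follow from (3) and $2t\le n$. Repeating the trial and keeping the best output gives the decoder. ∎

**Remark 1.** The first expression in (9) is Prange's success probability $\binom rt/\binom nt$ with $r$ replaced by $2t$. It holds without any assumption on the information sets of $\mathcal C$.

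### C. Soft Decisions

With unequal weights, opposite terms need not cancel completely. We now always merge parallel terms by adding their signed coefficients, and we drop terms whose coefficient is zero. Contracting term $j$ then increases $F_0$ by exactly $v_j$.

The sampling rule comes from a potential function. Fix $\gamma\in[1/2,1]$, and put $\delta=\gamma/(4\gamma-1)$ and $x_0=\frac12\ln(4\gamma-1)$. For $x\ge0$, define
$$
g(x)=\begin{cases}\ln\big(\delta\exp(x)+\gamma\exp(-x)\big),&x\le x_0,\\ g(x_0),&x>x_0,\end{cases}
\qquad p(x)=\gamma\exp\big(-x-g(x)\big).
$$

**Lemma 5.** *The function $g$ is convex and continuously differentiable, and $g(0)=\ln\frac{4\gamma^2}{4\gamma-1}\ge0$. For all $x\ge0$,*
$$
\tfrac12 g(0)\le g(x)\le g(0),\qquad p(x)\le\tfrac12\big(1-g'(x)\big). \tag{10}
$$

*Proof.* The logarithmic expression is convex, and it has its minimum $\frac12\ln(4\gamma\delta)$ at $x_0$. Since $\gamma+\delta=4\gamma\delta$, this minimum equals $g(0)/2$. Differentiation gives $p=(1-g')/2$ on $[0,x_0]$. For $x>x_0$, we have $p(x)\le p(x_0)=1/2$ and $g'(x)=0$. ∎

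A trial is given a target $\theta$ and seeks a codeword with $F\ge\theta$. Let $X=\theta-F_0$ be the amount still needed, and put
$$
\Psi(\lambda)=\lambda X+\sum_{j=1}^m g(\lambda v_j),\qquad\lambda\ge0.
$$
When $X>0$, this function attains a minimum $\Psi^*\ge0$.

**Algorithm 3 (Soft-decision contraction).** Merge parallel terms. Then, while terms remain:

1. If $X\le\max_jv_j$, contract a term with the largest coefficient.
2. Otherwise, let $\lambda$ minimize $\Psi$, and contract term $j$ with probability proportional to $v_j\,p(\lambda v_j)$.
3. Merge parallel terms.

**Lemma 6.** *If some codeword has $F\ge\theta$, then Algorithm 3 outputs such a codeword with probability at least*
$$
\gamma^k\left(\frac{4\gamma-1}{4\gamma^2}\right)^n. \tag{11}
$$

*Proof.* Contraction never decreases $F_0$, so success is certain once $X\le0$. Consider a state with $X>0$, with $\dim\mathcal V=d$, and with a point $c^*\in\mathcal V$ such that $F(c^*)\ge\theta$. Such a state has at least one term, so $d\ge1$. We show by induction on $d$ that its success probability is at least $\gamma^d\exp(-\Psi^*)$.

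If $X\le\max_jv_j$, Step 1 makes $X\le0$, and the claim holds.

Otherwise, let $\lambda$ be the minimizer. Write $p_j=p(\lambda v_j)$ and $J=\{j:\chi_j(c^*)=1\}$. From $F(c^*)\ge\theta$ we get $\sum_{j\in J}v_j-\sum_{j\notin J}v_j\ge X$. Minimality over $\lambda\ge0$ gives $\Psi'(\lambda)\ge0$, that is, $X\ge-\sum_jv_jg'(\lambda v_j)$. Together with (10), these yield
$$
\sum_{j\in J}v_j\ge\frac12\Big(X+\sum_jv_j\Big)\ge\sum_jv_j\,\frac{1-g'(\lambda v_j)}2\ge\sum_jv_jp_j. \tag{12}
$$

Suppose that some $j\in J$ is contracted. Then $c^*$ survives, and $X$ becomes $X-v_j>0$. Each subsequent merge replaces two terms by at most one. By the first part of (10), a merge cannot increase the sum of the values of $g$. Evaluating the new potential at the old $\lambda$ shows that its minimum is at most $\Psi^*-\lambda v_j-g(\lambda v_j)$. By induction, the conditional success probability is at least
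$$
\gamma^{d-1}\exp\big(-\Psi^*+\lambda v_j+g(\lambda v_j)\big)=\gamma^d\exp(-\Psi^*)/p_j .
$$
Averaging over $j$ and applying (12), the success probability is at least
$$
\sum_{j\in J}\frac{v_jp_j}{\sum_iv_ip_i}\cdot\frac{\gamma^d\exp(-\Psi^*)}{p_j}\ge\gamma^d\exp(-\Psi^*).
$$
This completes the induction. Initially $d=k$ and $\Psi^*\le\Psi(0)\le ng(0)$, which gives (11). ∎

**Theorem 4.** *For integer LLRs, every binary linear code of rate $R$ has a randomized ML decoder with polynomial memory and time $O^*(2^{nE(R)})$, where*
$$
E(R)=\begin{cases}R-(2-R)\Big(1-h\big(\tfrac1{2-R}\big)\Big),&R\le2/3,\\ \log_2(4/3),&R>2/3.\end{cases} \tag{13}
$$
*In particular, $E(R)\le\log_2(4/3)$ for all $R$, and $E(1/2)<0.378$.*

*Proof.* For $R>2/3$, take $\gamma=1$, so that (11) equals $(3/4)^n$. For $R\le2/3$, take $\gamma=(2-R)/(4-4R)$, which maximizes (11) over $[1/2,1]$. The reciprocal of (11) then has exponent
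$$
(2-R)\log_2(2-R)-(1-R)\log_2(4-4R)=E(R).
$$

The optimum of $F$ is an integer of absolute value at most $\sum_i|\ell_i|$. We locate it by binary search over $\theta$, using $O^*(2^{nE(R)})$ trials per target. Every output is checked, so an infeasible target is never accepted. Repetition makes the probability of missing any tested feasible target at most $2^{-n}$.

It remains to implement Step 2 with finite precision. All $v_j$ remain positive integers. The minimizer lies in $[0,x_0/\min_jv_j]$. On this interval $\Psi'$ has slope at least $3/4$, because $g''=1-(g')^2\ge3/4$ on $[0,x_0)$. Bisection therefore finds $\lambda$ to polynomially many bits in polynomial time.

Moreover, $|(\ln p)'|\le1$, and in Step 2 we have $\lambda v_j\le\lambda X\le\Psi^*\le n$. Polynomially many bits thus suffice to select each term with at least $1-1/(2k)$ times its ideal probability. A trial makes at most $k$ contractions, so rounding loses at most a factor $2$ in (11). ∎

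## V. Properties of the Worst-Case Complexity

### A. Hard Decisions Below $1.25^n$

The bounds of Theorems 1 and 3 both peak at $1.25^n$, but they do so at different values of $t$. The first peaks at $t=0.4n$ and the second at $t=0.2n$.

**Corollary 1.** *Every binary linear code has a randomized hard-decision ML decoder with time and memory $O^*(2^{0.3015n})$.*

*Proof.* Delete identically zero coordinates. Run the procedure of Theorem 1 for all $j\le0.27n$. Also run $\lceil n(n+1)2^{0.3015n}\rceil$ trials of Algorithm 2, and keep the best output.

The function $f(x)=h(x)-2x$ increases on $[0,1/5]$ and decreases on $[1/5,1]$. By (5), the first part costs $O^*(2^{nf(0.135)})$, and $f(0.135)<0.3011$. It succeeds with the required probability if $t\le0.27n$.

If $t>0.27n$, then by (9) each trial succeeds with probability at least $2^{-nf(0.27)}/(n+1)$. Since $f(0.27)<0.3015$, all trials fail with probability at most $\exp(-n)$. ∎

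### B. Improving on the Trellis Bound at Every Rate

At high rates, $2^r$ is already smaller than $1.25^n$. Lemma 1 still gives an exponential saving. The ML pattern can be assembled in many different orders, so most syndrome states can be discarded.

**Theorem 5 (Randomly pruned trellis).** *Fix $R\in(0,1)$, and let $\alpha\in(0,1/2)$ satisfy $h(\alpha)=(1-R)/2$. Every binary linear code of rate $R$ has a randomized ML decoder for real LLRs with $O^*\big(2^{(1-R-\alpha^2/8)n}\big)$ operations.*

*Proof.* Put
$$
m=\lceil\alpha n\rceil,\qquad u=\lfloor\alpha^2n/8\rfloor,\qquad \phi=\Big\lfloor\log_2\Big(\tbinom mu\big/(4n)\Big)\Big\rfloor .
$$
We may assume that $n$ is large enough that $u,\phi\ge1$.

*Construction.* Let $V_0=\{0\}$. For $1\le j\le n$, let $V_j=\{\sigma\in\mathbb F_2^r:A_j\sigma=a_j\}$, where all $A_j\in\mathbb F_2^{\phi\times r}$ and $a_j\in\mathbb F_2^\phi$ are independent and uniform. These sets are the layers of a graph. For each $z$ with $|z|=u$, put an edge of cost $w(z)$ from $\sigma\in V_{j-1}$ to $\sigma+Hz$ whenever the latter lies in $V_j$. For given $j$ and $z$, these edges are listed by solving one linear system in $\sigma$.

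Compute a cheapest path from $V_0$ to every reachable node. Separately, list all patterns with fewer than $m$ ones, and keep a lightest one per syndrome. Complete the path to each node $\sigma$ with the listed pattern of syndrome $\sigma+s$, if there is one. Return the sum of the patterns along a cheapest completed path. This sum has syndrome $s$, and its weight is at most the cost of the completed path.

*Correctness.* We build a path from disjoint pieces of $e$. Suppose that we have reached $\sigma\in V_{j-1}$, using only the first $j-1$ random layers, and that the unused part $T\subseteq e$ has at least $m$ ones. By Lemma 1, the points $\sigma+Hz$ with $z\subseteq T$ and $|z|=u$ are distinct. They belong to $V_j$ pairwise independently, each with probability $2^{-\phi}$. The expected number of them in $V_j$ is at least $4n$. By Chebyshev's inequality, the path fails to extend with probability at most $1/(4n)$.

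With probability at least $3/4$, we can therefore continue until fewer than $m$ ones remain. This gives a completed path of cost at most $w(e)$.

*Cost.* There are at most $2^{nh(\alpha)}=2^{r/2}$ patterns with fewer than $m$ ones. This bounds the final list, the number of edge labels, and the number of edges leaving $V_0$. Between any two later layers, the expected number of edges is
$$
\binom nu2^{r-2\phi}\le64n^2\,2^r\Big(\frac{3n}u\Big)^u\Big(\frac um\Big)^{2u}\le64n^2\,2^r\Big(\frac38\Big)^u\le64n^2\,2^{r-u}.
$$
Since $\alpha^2/8\le h(\alpha)$, we have $r/2\le r-u$. The expected cost is thus $O^*(2^{r-u})$. Abort at four times this bound. A run then succeeds with probability at least $1/2$, and $n$ runs suffice. ∎

**Corollary 2.** *For every fixed $R\in(0,1)$, there is $\epsilon(R)>0$ such that every binary linear code of rate $R$ has a randomized ML decoder for integer LLRs with time $O^*\big(2^{(\min(R,1-R)-\epsilon(R))n}\big)$.*

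*Proof.* For $R\le1/2$, use Theorem 4. Here $E(R)<R$ by (13), because $1/(2-R)\ne1/2$. For $R>1/2$, use Theorem 5. ∎

### C. Comparison with Genie-Aided OSD

Both TEP orders analyzed in [1], by Hamming weight and by posterior probability, are determined by the code and the reliabilities. Every such order has a worse worst-case exponent than Theorem 2.

**Theorem 6.** *For every sufficiently large even $n$, there are a code of rate $1/2$ and reliabilities $|\ell_1|,\dots,|\ell_n|$ with the following property. For every TEP order that depends only on the code and the reliabilities, some hard decision $y$ forces OSD to process at least $2^{0.38n}$ TEPs before it generates the unique ML codeword.*

*Proof.* Take $|\ell_i|=n^2+n-i$. These values strictly decrease, and a pattern with fewer ones is always lighter. Let $k=n/2$, and take the generator matrix $[I\;P]$ with $P$ uniformly random. The most reliable basis consists of the first $k$ positions.

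Let $y=(x,0)$, where $x\in\mathbb F_2^k$ has $t=\lfloor0.11n\rfloor$ ones. The codeword of a nonzero message $x'$ differs from $y$ by $(x+x',x'P)$, and $x'P$ is uniform. The expected number of nonzero codewords within distance $t$ of $y$ is therefore at most $2^{nh(0.11)-n/2}$. This tends to zero, since $h(0.11)<0.49992$.

Hence, for some $P$, the zero word is the unique ML codeword for at least half of the $\binom kt$ choices of $x$. For each such $x$, OSD generates the zero word only from the TEP $x$. All these inputs share one TEP order. One of them therefore needs at least $\frac12\binom kt=2^{(h(0.22)/2-o(1))n}$ TEPs, and $h(0.22)/2>0.38$. ∎

## VI. Discussions on Decoder Design

### A. Related Computations

Three further tasks reduce to at most $2n$ instances of (2), so Theorem 2 solves each with $1.25^{n+o(n)}$ operations.

- **Max-log soft outputs.** The best codeword with a prescribed value in position $i$ is found by deleting column $i$ of $H$ and adjusting the syndrome.
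- **Minimum distance.** Apply the same reduction with unit weights, $y=0$ and $c_i=1$, and minimize over the feasible $i$. Corollary 1 gives the randomized bound $O^*(2^{0.3015n})$.
- **Weighted linear systems.** Satisfying a maximum-weight subset of $n$ equations over $\mathbb F_2$, of any arity, is ML decoding of the code formed by the values of their left-hand sides.

### B. Limitations

The results are asymptotic worst-case bounds, and no simulations are reported. On typical noise at short lengths, OSD may well be faster. Theorems 1, 2 and 5 use exponential memory. We do not claim that any of the exponents is optimal. In particular, we do not know whether soft decisions admit time $1.25^n$ with polynomial memory, or the exponent $0.3015$ with exponential memory.

## VII. Conclusion

Every binary linear code can be decoded exactly, from any real LLRs and without a genie, with $1.25^{n+o(n)}$ deterministic operations. The proof rests on the linear independence of the parity-check columns in a minimal ML error pattern. A second method, random contraction with merged reliabilities, needs only polynomial memory. For integer LLRs, the two ideas together give randomized decoders that improve exponentially on the trellis bound at every fixed rate in $(0,1)$.
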